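# A solvability dichotomy for systems of Sylvester-type operator equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rank criterion for the quaternion matrix equations $A_iX_iB_i+C_iX_{i+1}D_i=E_i$, $i=1,\dots,k$, tests the right-hand sides against matrices of rank one. We determine which connected patterns of two-sided Sylvester-type equations, with arbitrary bounded coefficients on separable real, complex or quaternion Hilbert spaces, can be tested against operators of bounded rank. There are only three: $AXB=E$, $A_1X_1B_1+A_2X_2B_2=E$, and the pair $A_1XB_1=E_1$, $A_2XB_2=E_2$. For these, rank-one tests give the least norm of a solution exactly. Every other connected pattern is universal: for suitable coefficients and a right-hand side $PYQ$, the operators $Y$ admitting a contractive solution form any prescribed weak\*-compact absolutely convex set. The chain above is universal for $k\ge2$, even with closed-range coefficients. As applications, $AX-XB=E$ has a rank-two test when $A$ and $B$ have square zero, but is universal among operators of cube zero. Over a principal ideal domain that is not a field, no connected pattern other than the three above has tests of bounded rank.

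## 1. Introduction

Our starting point is the chain of coupled two-sided Sylvester-type equations

$$
A_iX_iB_i+C_iX_{i+1}D_i=E_i,\qquad i=1,\dots,k. \tag{1.1}
$$

For matrices, its solvability is understood. Baksalary and Kala [1] settled the case $k=1$. He, Agudelo, Wang and De Moor [10] settled $k=3$ and conjectured the general answer. He [9] proved that, for quaternion matrices and every $k$, solvability is equivalent to $2k(k+1)$ rank equalities. Wang and Xie [16] allowed additional one-sided terms, and Roth-type criteria for very general matrix systems are given in [4].

For bounded operators, Moore–Penrose inverses need not be bounded, and criteria that avoid them are known for a few small systems. Douglas [3] solved $AX=E$. Parrott [14] and Davis, Kahan and Weinberger [2] solved the problem of prescribing one block row and one block column of a contraction. An argument of Pisier and Shlyakhtenko [15] treats (1.1) for $k=1$. ElMursi [5] showed, as Haagerup had conjectured, that the exact analogue for three terms fails. The situation over principal ideal domains is similar: Özgüler [12] solved (1.1) for $k=1$, and Özgüler and Akar [13] solved the pair $A_iXB_i=E_i$, $i=1,2$.

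All of these positive results involve at most two terms, and we show that this is no accident. We consider an arbitrary finite system

$$
\sum_{t:\ e(t)=i}A_tX_{u(t)}B_t=E_i,\qquad i=1,\dots,k, \tag{1.2}
$$

in which the term $t$ belongs to the equation $e(t)$ and contains the unknown $X_{u(t)}$. Three connected shapes of (1.2) have an exact Douglas-type criterion. Every other connected shape can encode all systems (1.2), without changing the least norm of a solution. In particular, two equations of (1.1) already contain the general problem, so the theorem of [9] has no operator counterpart of the same kind.

The main result is stated in Section 2 and proved in Section 3. Section 4 applies it to the classical Sylvester equation

$$
AX-XB=E. \tag{1.3}
$$

Section 5 carries the construction over to matrices over a principal ideal domain.

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$. Hilbert spaces are separable right $\mathbb F$-spaces. Operators are bounded and $\mathbb F$-linear, and $\mathcal B(M',M)$ is the space of operators from $M'$ to $M$. We write $y^*x$ for the inner product and $xy^*$ for the operator $z\mapsto x(y^*z)$. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. Put $\tau=\operatorname{tr}$ if $\mathbb F\ne\mathbb H$ and $\tau=\operatorname{Re}\operatorname{tr}$ if $\mathbb F=\mathbb H$. The pairing $\langle X,Z\rangle=\operatorname{Re}\tau(XZ)$ identifies $\mathcal B(M',M)$ with the real dual of the trace class operators from $M$ to $M'$, and defines the weak\* topology.

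## 2. The main result

The *pattern* of (1.2) is the bipartite multigraph whose vertices are the equations and the unknowns and whose edges are the terms. A pattern places no restriction on the spaces or the coefficients, and coefficients may be zero. Different components are solved separately, so we consider connected patterns with at least one edge. A pattern is *elementary* if it is that of $AXB=E$, of

$$
A_1X_1B_1+A_2X_2B_2=E, \tag{2.1}
$$

or of

$$
A_1XB_1=E_1,\qquad A_2XB_2=E_2. \tag{2.2}
$$

Let $\nu(E)$ be the infimum of $\max_j\|X_j\|$ over the solutions of (1.2), with $\nu(E)=\infty$ if there are none. For finite rank operators $Z=(Z_1,\dots,Z_k)$, put

$$
\Lambda_j(Z)=\sum_{t:\ u(t)=j}B_tZ_{e(t)}A_t .
$$

The *test of order $r$* with constant $c$ is the requirement that

$$
\Big|\sum_i\langle E_i,Z_i\rangle\Big|\le c\sum_j\|\Lambda_j(Z)\|_1 \tag{2.3}
$$

whenever all $Z_i$ have rank at most $r$. Let $\nu_r(E)$ be the least such $c\ge0$, or $\infty$ if there is none. Lemma 3.1 below shows that $\nu_r(E)$ increases to $\nu(E)$. The question is whether a fixed order suffices.

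The rank equalities of [9] are part of the test of order one. Each says that $y^*\operatorname{diag}(E_m,-E_{m+1},\dots,\pm E_n)\,x=0$ for all $x$ and $y^*$ in the right and left kernels of two block bidiagonal matrices. This is (2.3) for $Z_i=\pm x_iy_i^*$ in cases where its right side vanishes. So for quaternion matrices, (1.1) is consistent exactly when $\nu_1(E)<\infty$.

A *ball* is a nonempty weak\*-compact convex set $\mathcal C\subset\mathcal B(M',M)$ that is invariant under multiplication by central scalars of modulus one. Its gauge is

$$
\|Y\|_{\mathcal C}=\inf\{c>0:Y\in c\,\mathcal C\}\in[0,\infty].
$$

**Theorem 2.1.** *Let $\Gamma$ be a connected pattern.*

*(1) If $\Gamma$ is elementary, then $\nu(E)=\nu_1(E)$ for every system with pattern $\Gamma$. Explicitly, (2.1) has a solution with $\|X_1\|,\|X_2\|\le c$ if and only if, for all $x,y$,*

$$
|y^*Ex|\le c\,\big(\|B_1x\|\,\|A_1^*y\|+\|B_2x\|\,\|A_2^*y\|\big). \tag{2.4}
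$$

*The system (2.2) has a solution with $\|X\|\le c$ if and only if, for all $x_1,x_2,y_1,y_2$,*

$$
\big|\operatorname{Re}(y_1^*E_1x_1+y_2^*E_2x_2)\big|\le c\,\big\|B_1x_1y_1^*A_1+B_2x_2y_2^*A_2\big\|_1. \tag{2.5}
$$

*(2) Suppose that $\Gamma$ is not elementary. Let $M,M'$ be nonzero Hilbert spaces and $\mathcal C\subset\mathcal B(M',M)$ a ball. There are coefficients with pattern $\Gamma$, an index $i_0$ and operators $P,Q$ such that the right-hand sides $E_{i_0}=PYQ$, $E_i=0$ for $i\ne i_0$, satisfy*

$$
\nu(E)=\|Y\|_{\mathcal C}\qquad\text{for all }Y\in\mathcal B(M',M). \tag{2.6}
$$

*(3) Suppose that $\Gamma$ is not elementary. For every nondecreasing $g:\mathbb N\to[1,\infty)$ there is a system with pattern $\Gamma$ such that $\nu_r(E)\le g(r)$ for all $r$ and $\nu(E)=\sup g$. In particular, there is an inconsistent system that passes the test of every order with some finite constant.*

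*For the chain (1.1) with $k\ge2$, all coefficients in (2) and (3) can be chosen with closed range.*

The set of $Y$ with $\nu(E)\le1$ is always convex, weak\*-closed and invariant under central scalars of modulus one. So part (2) realizes every bounded set that could possibly occur. Its construction uses infinite-dimensional spaces even when $M$ and $M'$ are finite-dimensional.

The complex case of (2.4) is known (see [15, 5]), and we include a proof in order to cover $\mathbb H$. To our knowledge, (2.5) and parts (2) and (3) are new.

**Corollary 2.2.** *For any coefficients in (1.2), there are closed-range coefficients for the chain (1.1) of length two, and operators $P,Q$, with the following property. For every $E$, the chain with right-hand sides $0$ and $P\operatorname{diag}(E_1,\dots,E_k)Q$ is consistent exactly when (1.2) is, and the least norms of their solutions agree.*

**Corollary 2.3.** *Let $\Gamma$ be connected and not elementary, and let $r\ge1$ and $c\ge1$. There is a consistent system of matrix equations over $\mathbb F$ with pattern $\Gamma$ such that $\nu_r(E)\le1$ and $\nu(E)>c$.*

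Thus, for quaternion matrices and $k\ge2$, tests of order one decide whether (1.1) has a solution, but no test of fixed order controls its size.

## 3. Proof of Theorem 2.1

We use five lemmas. The first is a standard duality argument.

**Lemma 3.1.** *Let $0\le c<\infty$. The system (1.2) has a solution with $\max_j\|X_j\|\le c$ if and only if (2.3) holds for all finite rank $Z_i$. Hence $\nu=\sup_r\nu_r$, and $\nu$ is attained when it is finite.*

*Proof.* Every solution satisfies

$$
\sum_i\langle E_i,Z_i\rangle=\sum_j\langle X_j,\Lambda_j(Z)\rangle, \tag{3.1}
$$

which gives (2.3). Conversely, (2.3) says that $(\Lambda_j(Z))_j\mapsto\sum_i\langle E_i,Z_i\rangle$ is a well-defined real-linear functional of norm at most $c$ on a subspace of an $\ell^1$-sum of trace classes. A Hahn–Banach extension is given by operators $X_j$ of norm at most $c$. They satisfy (3.1) for all $Z$, so they solve (1.2). ∎

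The next lemma is the Hilbert space form of an argument in [15, Proposition 1.7].

**Lemma 3.2.** *Let $Z$ have finite rank and let $\varepsilon>0$. There is a finite decomposition $Z=\sum_sx_sy_s^*$ such that*

$$
\sum_s\|B_jx_s\|\,\|A_j^*y_s\|\le\|B_jZA_j\|_1+\varepsilon\qquad(j=1,2).
$$

*Proof.* Write $Z=ab^*$ with $a,b$ defined on $\mathbb F^m$. For $\delta>0$ put

$$
F_j=a^*B_j^*B_ja+\delta I,\qquad G_j=b^*A_jA_j^*b+\delta I,
$$

$$
\Omega_j=F_j^{-1/2}\big(F_j^{1/2}G_jF_j^{1/2}\big)^{1/2}F_j^{-1/2}.
$$

Then $\Omega_j$ is positive definite and $\Omega_jF_j\Omega_j=G_j$. Choose an invertible $\Phi$ such that $\Omega_j=\Phi\Delta_j\Phi^*$ with $\Delta_1,\Delta_2$ positive diagonal. Let $x_s$ and $y_s$ be the columns of $a\Phi$ and $b(\Phi^{-1})^*$, so that $Z=\sum_s x_sy_s^*$.

Since $\Phi^{-1}G_j(\Phi^{-1})^*=\Delta_j\Phi^*F_j\Phi\Delta_j$, we have

$$
\|B_jx_s\|^2\le(\Phi^*F_j\Phi)_{ss},\qquad \|A_j^*y_s\|^2\le(\Delta_j)_{ss}^2\,(\Phi^*F_j\Phi)_{ss}.
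$$

The sum in the lemma is therefore at most

$$
\operatorname{Re}\operatorname{tr}(F_j\Omega_j)=\operatorname{tr}\big(F_j^{1/2}G_jF_j^{1/2}\big)^{1/2}=\|F_j^{1/2}G_j^{1/2}\|_1 .
$$

By the polar decompositions of $B_ja$ and $A_j^*b$, this tends to $\|B_jZA_j\|_1$ as $\delta\to0$. ∎

**Lemma 3.3.** *Let $\mathcal U_1,\mathcal U_2$ be linear subspaces of one Hilbert space and $\mathcal V_1,\mathcal V_2$ linear subspaces of another, not necessarily closed. Call an operator simple if it equals $u_1v_1^*+u_2v_2^*$ with $u_i\in\mathcal U_i$ and $v_i\in\mathcal V_i$. Every finite sum $W$ of simple operators can be written as a finite sum $\sum_\alpha W_\alpha$ of simple operators with $\sum_\alpha\|W_\alpha\|_1\le\|W\|_1$.*

*Proof.* We may assume that the four subspaces are finite-dimensional. The operator $W$ satisfies

$$
\operatorname{ran}W\subset\mathcal U_1+\mathcal U_2,\quad W(\mathcal V_1^\perp\cap\mathcal V_2^\perp)=0,\quad W\mathcal V_2^\perp\subset\mathcal U_1,\quad W\mathcal V_1^\perp\subset\mathcal U_2. \tag{3.2}
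$$

By the singular value decomposition, $W=ab^*$ with $a,b$ injective on $\mathbb F^m$ and $\|a\|_2^2=\|b\|_2^2=\|W\|_1$. Let $L_i=a^{-1}(\mathcal U_i)$, with orthogonal projection $p_i$.

We use the classical decomposition of two subspaces (see [8]). The space $\mathbb F^m$ is an orthogonal sum of subspaces invariant under $p_1$ and $p_2$, each of which is a line, or a plane meeting $L_1$ and $L_2$ in distinct lines. This also holds over $\mathbb H$: split off the span of $\ell$ and $p_2\ell$, where $\ell$ is an eigenvector of $p_1p_2|_{L_1}$, and continue. Once $L_1=0$, use an orthonormal basis adapted to $L_2$.

Let $\Pi_\alpha$ be the projections onto these summands, and put $W_\alpha=a\Pi_\alpha b^*$. Then $W=\sum_\alpha W_\alpha$ and

$$
\sum_\alpha\|W_\alpha\|_1\le\sum_\alpha\|a\Pi_\alpha\|_2\|b\Pi_\alpha\|_2\le\|a\|_2\|b\|_2=\|W\|_1 .
$$

Each $W_\alpha$ satisfies (3.2), because $a$ is injective, $\operatorname{ran}a=\operatorname{ran}W$ and $\Pi_\alpha L_i\subset L_i$. It remains to show that $W_\alpha$ is simple.

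For a plane, $W_\alpha=u_1v_1^*+u_2v_2^*$ with $u_1\in\mathcal U_1\setminus\mathcal U_2$ and $u_2\in\mathcal U_2\setminus\mathcal U_1$. The last two conditions in (3.2) force $v_2\in\mathcal V_2$ and $v_1\in\mathcal V_1$.

For a line, $W_\alpha=uv^*$ with $u\in\mathcal U_1+\mathcal U_2$ and $v\in\mathcal V_1+\mathcal V_2$. By (3.2), $u\in\mathcal U_1$ or $v\in\mathcal V_2$, and also $u\in\mathcal U_2$ or $v\in\mathcal V_1$. So either $(u,v)\in\mathcal U_i\times\mathcal V_i$ for some $i$, or $u\in\mathcal U_1\cap\mathcal U_2$, or $v\in\mathcal V_1\cap\mathcal V_2$. In the last two cases, splitting the other vector shows that $W_\alpha$ is simple. ∎

We now prepare part (2). The next lemma uses ampliation, a standard device in the theory of reflexive operator spaces. Let $M^{(\infty)}$ be the orthogonal sum of countably many copies of $M$, and $Y^{(\infty)}$ the corresponding sum of copies of $Y$. Put

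$$
U=M^{(\infty)}\oplus\ell^2,\qquad U'=M'^{(\infty)}\oplus\ell^2,
$$

and let $(f_j)$ be the standard basis of $\ell^2=\ell^2(\mathbb F)$.

**Lemma 3.4.** *Let $\mathcal C$ be a ball contained in the unit ball of $\mathcal B(M',M)$. There are functionals $\phi_j$ with $\sup_j|\phi_j(Y)|=\|Y\|_{\mathcal C}$, and countably many pairs $(a,b)\in U'\times U$, with the following property. An operator $G:U'\to U$ satisfies $b^*Ga=0$ for all these pairs if and only if*

$$
G=G(Y):=Y^{(\infty)}\oplus\operatorname{diag}(\phi_j(Y))
$$

*for some $Y$ with $\|Y\|_{\mathcal C}<\infty$. Moreover, $\|G(Y)\|=\|Y\|_{\mathcal C}$.*

*Proof.* Take a norm-dense sequence $(Z_j)$ in the polar of $\mathcal C$ in the trace class, and put $\phi_j(Y)=\tau(YZ_j)$. The bipolar theorem gives $\sup_j|\phi_j(Y)|=\|Y\|_{\mathcal C}$. This is at least $\|Y\|$, which proves the last assertion.

Write $Z_j=\sum_px_py_p^*$ with $(x_p)$ and $(y_p)$ square summable. If $\mathbb F=\mathbb H$, replace each pair $(x_p,y_p)$ by the four pairs $(x_pq/2,\,y_pq/2)$, $q\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, and recall that $\frac14\sum_q\bar qhq=\operatorname{Re}h$. In every case we obtain $\xi_j\in M'^{(\infty)}$ and $\eta_j\in M^{(\infty)}$ with $\phi_j(Y)=\eta_j^*Y^{(\infty)}\xi_j$.

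Regard $U'$ and $U$ as sums of their copies of $M'$ or $M$ and of the lines $f_j\mathbb F$. Fix orthonormal bases of $M'$ and $M$, and write $m_{(p)}$ for a vector $m$ placed in the $p$-th copy. Take the following pairs.

- (i) Basis vectors $a,b$ from summands with different labels. These force $G$ to be block diagonal.
- (ii) $a=m'_{(1)}+m'_{(p)}$ and $b=m_{(1)}-m_{(p)}$, for basis vectors $m',m$ and $p\ge2$. Given (i), these force all blocks from $M'$ to $M$ to equal one operator $Y$.
- (iii) $a=\xi_j+f_j$ and $b=\eta_j-f_j$. Given (i) and (ii), these force $f_j^*Gf_j=\phi_j(Y)$.

Conversely, every $G(Y)$ satisfies all these conditions. ∎

The central step compresses this infinite list into one equation. It exploits the near triangularity of operators that preserve an operator range, a phenomenon studied in [7, 11]. Rapidly varying weights were used to force rigidity of subspace lattices in [17] and of quiver representations in [6].

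Normalize the vectors $a$, and list the pairs as $(a_n,b_n)$, $n\ge1$, with each pair repeated infinitely often. Put

$$
N=\bigoplus_{n}b_n^\perp,\qquad N'=\ell^2,\qquad K=U\oplus N,\qquad K'=U'\oplus N',
$$

where $b_n^\perp$ is taken in $U$. Let $(e_n)$ be the standard basis of $N'$, and let $\delta_n=2^{-n^2}$. Define bounded operators $S:N\to K$ and $S':N'\to K'$ by

$$
S(x_n)_n=\Big(\sum_n\delta_nx_n,\ (\delta_n^2x_n)_n\Big),\qquad S'e_n=(\delta_na_n,\ \delta_n^2e_n). \tag{3.3}
$$

**Lemma 3.5.** *Suppose that $TS'=SV$, where $V:N'\to N$ and*

$$
T=\begin{pmatrix}G&T_{12}\\0&T_{22}\end{pmatrix}:K'\to K .
$$

*Then $b_n^*Ga_n=0$ for all $n$. Conversely, if $G$ satisfies these conditions, there is $V$ with $\|V\|\le\|G\|$ and $(G\oplus V)S'=SV$.*

*Proof.* Fix $n$ and write $Ve_n=(x_m)_m$. The two components of $TS'e_n=SVe_n$ give

$$
Ga_n-x_n=-\delta_nT_{12}e_n+\sum_{m\ne n}\frac{\delta_m}{\delta_n}x_m,\qquad \delta_m^2x_m=\delta_n^2(T_{22}e_n)_m. \tag{3.4}
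$$

For $m<n$, the second identity gives $\|x_m\|\le\|T\|\delta_n^2/\delta_m^2$. For $m>n$, we use $\|x_m\|\le\|V\|$. Hence

$$
\|Ga_n-x_n\|\le\|T\|\Big(\delta_n+\sum_{m<n}\frac{\delta_n}{\delta_m}\Big)+\|V\|\sum_{m>n}\frac{\delta_m}{\delta_n}\le 4^{-n}\big(2n\|T\|+\|V\|\big).
$$

Since $x_n\in b_n^\perp$, the distance from $Ga_n$ to $b_n^\perp$ tends to zero. Each pair occurs infinitely often, so this distance is zero for every $n$.

For the converse, let $Ve_n$ be the vector $Ga_n$ placed in the $n$-th summand of $N$. These vectors are orthogonal, so $\|V\|\le\|G\|$. The required identity follows from (3.3) on each $e_n$. ∎

**Proof of Theorem 2.1.**

**Step 1. The elementary patterns.** Replacing $x$ by a multiple of modulus one shows that (2.4) is the test of order one for (2.1). If it holds, Lemma 3.2 gives (2.3) for every finite rank $Z$, and Lemma 3.1 applies. The equation $AXB=E$ is the case $A_2=0$.

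Next, (2.5) is the test of order one for (2.2). Assume that it holds. Put $\mathcal U_i=\operatorname{ran}B_i$ and $\mathcal V_i=\operatorname{ran}A_i^*$, and let $\mathcal T_i$ be the set of operators $B_iZA_i$ with $Z$ of finite rank.

Suppose that $B_iZA_i=0$. Write $Z=\sum_s x_sy_s^*$, where the $x_s$ form a basis of $\operatorname{ran}Z$ extending one of $\operatorname{ran}Z\cap\ker B_i$. For each $s$ we then have $B_ix_s=0$ or $A_i^*y_s=0$, so (2.5) gives $\langle E_i,Z\rangle=0$. Thus $\psi_i(B_iZA_i)=\langle E_i,Z\rangle$ defines a real-linear functional on $\mathcal T_i$.

An element of $\mathcal T_1\cap\mathcal T_2$ is a sum of operators $uv^*$ with $u\in\mathcal U_1\cap\mathcal U_2$ and $v\in\mathcal V_1\cap\mathcal V_2$. Applying (2.5) to $uv^*-uv^*=0$ gives $\psi_1(uv^*)=\psi_2(uv^*)$. Hence $\psi_1$ and $\psi_2$ have a common linear extension $\psi$ to $\mathcal T_1+\mathcal T_2$.

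By (2.5), $|\psi(W)|\le c\|W\|_1$ for simple $W$. By Lemma 3.3, the same holds for all $W\in\mathcal T_1+\mathcal T_2$. This is (2.3) for all finite ranks, and Lemma 3.1 completes part (1).

**Step 2. A basic system.** After rescaling $\mathcal C$ and $P$, we may assume that $\mathcal C$ lies in the unit ball. Let $U_0$ be the orthogonal complement in $U$ of the first copy of $M$. Denote the inclusions and projections by

$$
J:U'\to K',\qquad J_0:U_0\to K,\qquad \pi:K\to K\ominus U_0,\qquad \rho:K'\to N'.
$$

Let $\widehat Y:K'\to K$ act as $Y$ from the first copy of $M'$ to the first copy of $M$, and as zero elsewhere. Consider

$$
SV-TS'=0,\qquad \pi TJ=\pi\widehat YJ. \tag{3.5}
$$

The second equation says that $T$ maps $U'$ into $U$ and that the first block row of $T|_{U'}$ is $(Y,0,0,\dots)$. Lemmas 3.4 and 3.5 give two facts.

**Fact 1.** If $(T,V)$ solves (3.5), then $\|Y\|_{\mathcal C}<\infty$ and $T|_{U'}=G(Y)$. In particular, $\|T\|\ge\|J_0^*TJ\|=\|Y\|_{\mathcal C}$.

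**Fact 2.** If $\|Y\|_{\mathcal C}<\infty$, then (3.5) has a solution with $\|V\|\le\|T\|=\|Y\|_{\mathcal C}$.

**Step 3. The minimal non-elementary patterns.** If $\Gamma$ is not elementary, it has a double edge or is a simple connected graph with at least three edges. So it contains one of four subgraphs: a path with three edges, a three-edge star centred at an unknown, a three-edge star centred at an equation, or a double edge. Setting all other coefficients and right-hand sides equal to zero, we need only treat these four. Below,

$$
X=\begin{pmatrix}T&X_{12}\\X_{21}&X_{22}\end{pmatrix}:K'\oplus N'\to K\oplus N .
$$

*(a) The path.* With a second unknown $X_0:U'\to U_0$, take

$$
\begin{pmatrix}I&-S\end{pmatrix}X\begin{pmatrix}S'\\I\end{pmatrix}=0,\qquad
\begin{pmatrix}I&0\end{pmatrix}X\begin{pmatrix}J&0\\0&I\end{pmatrix}-J_0X_0\begin{pmatrix}I&0\end{pmatrix}=\begin{pmatrix}\widehat YJ&0\end{pmatrix}. \tag{3.6}
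$$

The second equation gives $X_{12}=0$ and $\pi TJ=\pi\widehat YJ$. The first then gives $TS'=SV$ with $V=X_{21}S'+X_{22}$. Conversely, a solution of (3.5) yields $X=T\oplus V$ and $X_0=J_0^*TJ$. Every coefficient in (3.6) is surjective or bounded below, so it has closed range.

*(b) The star centred at an unknown.* Take the first equation of (3.6) together with

$$
\begin{pmatrix}I&0\end{pmatrix}X\begin{pmatrix}0\\I\end{pmatrix}=0,\qquad
\begin{pmatrix}\pi&0\end{pmatrix}X\begin{pmatrix}J\\0\end{pmatrix}=\pi\widehat YJ .
$$

The argument of (a) applies again.

*(c) The star centred at an equation.* Take

$$
SX_1-J_0X_2J^*S'-X_3\rho S'=\widehat YS'.
$$

A solution yields the solution $V=X_1$, $T=\widehat Y+J_0X_2J^*+X_3\rho$ of (3.5), and $J_0^*TJ=X_2$. Conversely, a solution of (3.5) yields $X_1=V$, $X_2=J_0^*TJ$ and $X_3=T\rho^*$.

*(d) The double edge.* Take

$$
\begin{pmatrix}\pi&0\\0&-S\end{pmatrix}X\begin{pmatrix}J&0\\0&I\end{pmatrix}
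+\begin{pmatrix}0&0\\I&0\end{pmatrix}X\begin{pmatrix}0&S'\\0&0\end{pmatrix}
=\begin{pmatrix}\pi\widehat YJ&0\\0&0\end{pmatrix}.
$$

Its diagonal blocks are (3.5) with $V=X_{22}$. Conversely, a solution of (3.5) yields $X=T\oplus V$.

In each case one right-hand side has the form $PYQ$ and the others vanish. Fact 1 gives $\nu(E)\ge\|Y\|_{\mathcal C}$ and Fact 2 gives the reverse inequality. This proves part (2). For (1.1) with $k\ge2$ we use (a), with $X_2=X$, $X_3=X_0$ and $A_1=0$, which gives closed-range coefficients.

**Step 4. Tests of fixed order.** Let $M=M'=\bigoplus_{n\ge1}\mathbb F^{2n}$, and apply part (2) to the ball

$$
\mathcal C=\Big\{\bigoplus_nY_n:\ \|Y_n\|\le1,\ |\tau(Y_n)|\le 2n/g(n)\text{ for all }n\Big\}.
$$

Let $E$ be the right-hand side belonging to $Y=I$. Then $\nu(E)=\|I\|_{\mathcal C}=\sup g$.

Let the $Z_i$ have rank at most $r$. The operator $Z'=QZ_{i_0}P$ and its diagonal blocks $Z'_n$ also have rank at most $r$. For $n\ge r$, choose an orthogonal projection $\Pi_n$ of rank $n$ on $\mathbb F^{2n}$ with $Z'_n\Pi_n=0$, and put $Y_n=I-2\Pi_n$. For $n<r$, put $Y_n=I$. Then $Y_0=\bigoplus_n Y_n$ belongs to $g(r)\,\mathcal C$, and

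$$
\sum_i\langle E_i,Z_i\rangle=\langle I,Z'\rangle=\langle Y_0,Z'\rangle=\langle PY_0Q,Z_{i_0}\rangle .
$$

By (2.6), the system belonging to $Y_0$ has a solution of norm at most $g(r)$. So (3.1) bounds the modulus of the last expression by $g(r)\sum_j\|\Lambda_j(Z)\|_1$. Thus $\nu_r(E)\le g(r)$, and part (3) follows. ∎

**Proof of Corollary 2.2.** The set $\{\operatorname{diag}(E_1,\dots,E_k):\nu(E)\le1\}$ is the image of a product of unit balls under a weak\*-continuous map that is linear over the centre of $\mathbb F$. It is therefore a ball, and its gauge at $\operatorname{diag}(E_1,\dots,E_k)$ is $\nu(E)$. Apply Theorem 2.1(2). ∎

**Proof of Corollary 2.3.** Apply Theorem 2.1(3) with $g(n)=1$ for $n\le r$ and $g(n)=2c$ for $n>r$. The resulting system is consistent, but by Lemma 3.1 some finite rank $Z$ violates (2.3) with constant $c$.

Let $p_i$ be the projection onto $\operatorname{ran}Z_i^*$ and $q_i$ the inclusion of $\operatorname{ran}Z_i$. Multiply the $i$-th equation by $p_i$ on the left and $q_i$ on the right. All coefficients now have finite rank, so the unknowns can be compressed to finite-dimensional spaces. This gives a consistent matrix system.

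A tuple $(\widetilde Z_i)$ for the matrix system gives the same two sides of (2.3) as the tuple $(q_i\widetilde Z_ip_i)$ for the original system, and $Z$ arises in this way. Hence the matrix system has $\nu_r\le1$ and $\nu>c$. ∎

## 4. Solvability conditions for the equation (1.3)

Theorem 2.1 treats coefficients that may be chosen freely. We do not classify patterns in which some coefficients are required to be identities. For the most important such equation, however, the threshold can be located exactly among nilpotent coefficients.

**Theorem 4.1.** *(1) If $A^2=0$ and $B^2=0$, then (1.3) has a bounded solution if and only if there is $c<\infty$ such that*

$$
|\langle E,Z\rangle|\le c\,\|ZA-BZ\|_1\qquad\text{for all }Z\text{ of rank at most }2. \tag{4.1}
$$

*(2) For every ball $\mathcal C\subset\mathcal B(M',M)$, with $M,M'$ nonzero, there are operators $A,P,Q$ with $A^3=0$ such that $AX-XA=PYQ$ has $\nu=\|Y\|_{\mathcal C}$ for every $Y$. Consequently, no test of fixed order decides (1.3) for all operators of cube zero.*

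*Proof.* (1) Necessity follows from Lemma 3.1. Splitting off the kernels of $A$ and $B$, write

$$
A=\begin{pmatrix}0&a\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&b\\0&0\end{pmatrix}.
$$

Then (1.3) separates into the condition $E_{21}=0$, the equation $aX_{22}-X_{11}b=E_{12}$, and the pair $aX_{21}=E_{11}$, $-X_{21}b=E_{22}$. Also,

$$
ZA-BZ=\begin{pmatrix}-bZ_{21}&Z_{11}a-bZ_{22}\\0&Z_{21}a\end{pmatrix}.
$$

Apply (4.1) with blocks of rank at most one. Using $Z_{12}$ alone gives $E_{21}=0$. Using $Z_{21}$ alone gives (2.4) for the equation. Using $Z_{11}$ and $Z_{22}$ gives (2.5) for the pair. Theorem 2.1(1) now supplies a solution.

(2) Rescale as in Step 2, and consider the one-sided chain

$$
SX_1-X_2S'=0,\qquad \pi X_2-X_3\rho=\pi\widehat Y. \tag{4.2}
$$

Since $\rho J=0$, a solution yields the solution $T=X_2$, $V=X_1$ of (3.5). Conversely, a solution of (3.5) solves (4.2) with $X_3=\pi T\rho^*$. So (4.2) has $\nu=\|Y\|_{\mathcal C}$. Put

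$$
A_0=\begin{pmatrix}0&0&0\\S&0&0\\0&\pi&0\end{pmatrix},\quad
B_0=\begin{pmatrix}0&0&0\\S'&0&0\\0&\rho&0\end{pmatrix},\quad
E_0=\begin{pmatrix}0&0&0\\0&0&0\\0&\pi\widehat Y&0\end{pmatrix}.
$$

The diagonal blocks of any solution of $A_0X-XB_0=E_0$ solve (4.2). Conversely, a solution of (4.2) gives the solution $X_1\oplus X_2\oplus X_3$.

Finally, take $A=A_0\oplus B_0$ and place $E_0$ in the upper right corner of the right-hand side. The upper right corner of a solution solves $A_0X-XB_0=E_0$, and every solution of that equation extends by zeros. The least norm is therefore unchanged. Step 4 used only (2.6), so it gives the last assertion. ∎

## 5. The system (1.2) over a principal ideal domain

Let $R$ be a principal ideal domain, and consider (1.2) for matrices over $R$. As in (3.1), a solution forces $\sum_i\operatorname{tr}(E_iZ_i)\in R$ whenever the $Z_i$ are matrices over the fraction field and all $\Lambda_j(Z)$ have entries in $R$. We call this condition, restricted to $Z_i$ of rank at most $r$, the *test of order $r$ over $R$*.

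The next theorem shows that the systems studied in [12, 13], together with their special case $AXB=E$, are the only connected ones for which a fixed order can suffice. It applies in particular to $\mathbb Z$ and to polynomial rings in one variable over a field.

**Theorem 5.1.** *Let $\Gamma$ be connected and not elementary.*

*(1) Let $\mathcal S\subset R^{m\times n}$ be a submodule containing $dR^{m\times n}$ for some $d\ne0$. There is a system over $R$ with pattern $\Gamma$, with right-hand side $PYQ$ in one equation and $0$ in the others, that is consistent exactly when $Y\in\mathcal S$.*

*(2) If $R$ is not a field, then for every $r$ there is an inconsistent system with pattern $\Gamma$ that passes the test of order $r$ over $R$.*

*Proof.* (1) By the Smith normal form, $\mathcal S$ is defined by finitely many congruences $\operatorname{tr}(YZ_j)\equiv0\pmod d$, with $Z_j$ over $R$. Let $U$ and $U'$ be the sums of $n+1$ copies of $R^m$ and $R^n$. Expanding $Z_j$ by rows gives $\xi_j\in U'$ and $\eta_j\in U$ with

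$$
\operatorname{tr}(YZ_j)=\eta_j^{\mathsf T}\operatorname{diag}(Y,\dots,Y)\,\xi_j .
$$

Form a finite list $(a_s,b_s)$, $s=1,\dots,l$, consisting of the pairs of types (i) and (ii) in Lemma 3.4 and the pairs $(\xi_j,\eta_j)$. Then $b_s^{\mathsf T}Ga_s\in dR$ for all $s$ exactly when $G\equiv\operatorname{diag}(Y,\dots,Y)\pmod d$, where the first diagonal block $Y$ of $G$ belongs to $\mathcal S$.

In the construction (3.3), replace $b_s^\perp$ by the free module $N_s=\{x\in U:b_s^{\mathsf T}x\in dR\}$, and take $N'=R^l$ and $\delta_s=d^s$. Suppose that $TS'=SV$ with $T$ as in Lemma 3.5, and write $Ve_s=(x_p)_p$. For $p<s$, the second identity in (3.4) gives $x_p\in d^{2(s-p)}U$. So every term on the right of the first identity lies in $dU$. Since $dU\subset N_s$, we obtain $Ga_s\in N_s$. The converse in Lemma 3.5 holds by the same formula for $V$.

Thus (3.5) is consistent exactly when $Y\in\mathcal S$. The four reductions in Step 3 use only block multiplication, so they apply over $R$, with transposes in place of adjoints.

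(2) Take a prime $p\in R$, put $m=n=r+1$, and let $\mathcal S=\{Y:\operatorname{tr}Y\in pR\}$. The system from (1) is inconsistent for $Y=\operatorname{diag}(1,0,\dots,0)$.

Let $(Z_i)$ be as in the test of order $r$, and let $i_0$ be the equation with right-hand side $PYQ$. The matrix $Z'=QZ_{i_0}P$ is singular. Choose $w,v\in R^n$ with $Z'w=0$ and $v^{\mathsf T}w=1$. Then $Y_0=Y-wv^{\mathsf T}$ has trace zero, so its system is consistent. Consequently

$$
\sum_i\operatorname{tr}(E_iZ_i)=\operatorname{tr}(YZ')=\operatorname{tr}(Y_0Z')\in R,
$$

and the test is passed. ∎

## References

[1] J. K. Baksalary, R. Kala, The matrix equation $AXB+CYD=E$, *Linear Algebra Appl.* 30 (1980), 141–147.

[2] C. Davis, W. M. Kahan, H. F. Weinberger, Norm-preserving dilations and their applications to optimal error bounds, *SIAM J. Numer. Anal.* 19 (1982), 445–469.

[3] R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, *Proc. Amer. Math. Soc.* 17 (1966), 413–415.

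[4] A. Dmytryshyn, V. Futorny, T. Klymchuk, V. V. Sergeichuk, Generalization of Roth's solvability criteria to systems of matrix equations, arXiv:1704.04670.

[5] M. ElMursi, Decomposition of bilinear forms as sums of bounded forms, arXiv preprint.

[6] M. Enomoto, Y. Watatani, Unbounded strongly irreducible operators and transitive representations of quivers on infinite-dimensional Hilbert spaces, arXiv:1603.07836.

[7] C. Foiaş, Invariant para-closed subspaces, *Indiana Univ. Math. J.* 21 (1971/72), 887–906.

[8] P. R. Halmos, Two subspaces, *Trans. Amer. Math. Soc.* 144 (1969), 381–389.

[9] Z.-H. He, Sylvester-type quaternion matrix equations with arbitrary equations and arbitrary unknowns, arXiv:2006.00189.

[10] Z.-H. He, O. M. Agudelo, Q.-W. Wang, B. De Moor, Two-sided coupled generalized Sylvester matrix equations solving using a simultaneous decomposition for fifteen matrices, *Linear Algebra Appl.* 496 (2016), 549–593.

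[11] E. Nordgren, M. Radjabalipour, H. Radjavi, P. Rosenthal, On invariant operator ranges, *Trans. Amer. Math. Soc.* 251 (1979), 389–398.

[12] A. B. Özgüler, The equation $AXB+CYD=E$ over a principal ideal domain, *SIAM J. Matrix Anal. Appl.* 12 (1991), 581–591.

[13] A. B. Özgüler, N. Akar, A common solution to a pair of linear matrix equations over a principal ideal domain, *Linear Algebra Appl.* 144 (1991), 85–99.

[14] S. Parrott, On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem, *J. Funct. Anal.* 30 (1978), 311–328.

[15] G. Pisier, D. Shlyakhtenko, Grothendieck's theorem for operator spaces, *Invent. Math.* 150 (2002), 185–217.

[16] Q.-W. Wang, M. Xie, A system of $k$ Sylvester-type quaternion matrix equations with $3k+1$ variables, arXiv:2007.14536.

[17] K. J. Harrison, H. Radjavi, P. Rosenthal, A transitive medial subspace lattice, *Proc. Amer. Math. Soc.* 28 (1971), 119–121.
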